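# Lower bounds for a three-term Dai-Kou-type projection method under rescaling of the equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplying a monotone equation by a constant $\lambda$ changes neither its solutions nor its conditioning. This paper shows that it can nevertheless slow the three-term Dai-Kou-type projection method of Ahmed *et al.* without bound.

Let the relaxation factor lie in $(1,2)$. Take any Lipschitz monotone mapping in dimension at least two that is $C^1$ near an interior solution, where its Jacobian is symmetric positive definite with a simple largest eigenvalue. For all large $\lambda$ in a union of geometrically spaced intervals, the method needs $\Omega(\lambda^2)$ iterations from an open set of starting points. On certain planar linear equations with condition number one, the slowdown is permanent and occurs from every nonzero starting point. Along a sequence of scales it reaches order $\lambda^3$, the largest possible for strongly monotone mappings.

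For every relaxation factor in $(0,2)$, we also determine the worst-case asymptotic rate. With a large Lipschitz constant $L$ and an error bound constant $\nu\in(0,1)$, it is $1-\Theta(\nu^2/L^8)$, whereas the published analysis gives a decrease of order $\nu^4/L^{46}$. All bounds hold for arbitrary choices of the Dai-Kou parameter within a bounded range.

**Keywords:** Nonlinear monotone systems, Spectral parameter, Three-term direction, Lower bound, Linear convergence

## 1. Introduction

Many equilibrium and image recovery models lead to the problem

$$F(x)=0,\qquad x\in C, \tag{1}$$

where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge m\|x-y\|^2,\qquad \forall x,y\in\mathbb R^n, \tag{2}$$

with $m\ge0$. Such a mapping is monotone, and it is $m$-strongly monotone if $m>0$.

Large problems of this kind are often solved by combining the hyperplane projection of Solodov and Svaiter [2] with an inexpensive search direction. Zhang and Zhou [3] used the spectral parameter of Barzilai and Borwein [4]. Cheng [5] used a conjugate gradient (CG) direction, and Yin *et al.* [6] used a three-term direction.

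Ahmed *et al.* [1] brought together the spectral parameter, the CG parameter of Dai and Kou [7], and the three-term formula of Narushima *et al.* [8]. Their motivation was the search for better values of the Dai-Kou parameter $\tau_k$. They proved global convergence of the resulting method, called TTDK, and linear convergence under an error bound. In terms of the Lipschitz constant $L$ and the error bound constant $\nu$, their constants give a relative decrease of order $\nu^4/L^{46}$ per iteration. The general estimate used by Jin *et al.* [9] gives the same order when the direction bounds of Ref. [1] are inserted. Neither paper gives a lower bound.

This work starts from a particular feature of TTDK. Its spectral parameter multiplies the whole of the two-term direction, but only the residual term of the three-term direction. If $F=\lambda G$ with $G$ strongly monotone and $\lambda$ large, the spectral parameter has order $1/\lambda$. The three-term direction can then be almost orthogonal to the residual. We show that the switching rule can preserve this state, and we prove the following results.

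1. The relative decrease over two iterations is at least of order $\nu^2/L^8$ under the error bound, and $m/L^4$ under strong monotonicity (Theorem 1).
2. For relaxation factors in $[1,2)$ and suitable large scales, there are perfectly conditioned planar equations on which every nontrivial run is permanently slow. For factors in $(1,2)$, they attain the strongly monotone bound with $m$ proportional to $L$ (Theorem 2).
3. For factors in $(1,2)$ and suitable large scales, an $\Omega(\lambda^2)$ delay occurs from an open set of starting points on every problem of the symmetric type described in the abstract (Theorem 3).
4. The order $\nu^2/L^8$ is optimal for large $L$, all $\nu\in(0,1)$, and any fixed parameter values. It is attained by a linear equation on a cone in $\mathbb R^3$ (Theorem 4).

Persistent short steps along nearly orthogonal directions were described by Powell [10] for the Fletcher-Reeves method. That method is invariant under rescaling when the line search is exact, so its mechanism differs from the one here. Birgin and Martínez [11] include the spectral factor in the CG parameter, and we use their idea in Section 5. Methods that confine the spectral parameter to a fixed interval, such as those of Hamiss *et al.* [12], are outside the scope of our lower bounds.

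Section 2 describes the method. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 gives an application and a remedy, and Section 6 concludes.

## 2. The three-term Dai-Kou method and its algorithm

Fix $r,\xi,\mu,\zeta>0$, $\delta\in(0,1)$, $\phi\in(0,2)$ and $\bar t\ge1$. Write $F_k=F(x_k)$ and

$$s_k=\alpha_kd_k,\quad z_k=x_k+s_k,\quad w_k=F(z_k)-F_k+rs_k,\quad \gamma_k=\frac{\|s_k\|^2}{s_k^Tw_k}.$$

Define

$$\beta_k(t)=\frac{F_{k+1}^T(w_k-ts_k)}{d_k^Tw_k},\qquad t_k^0=\frac{\|w_k\|^2}{s_k^Tw_k},\qquad \beta_k=\max\left\{\beta_k(t_k),\ \mu\frac{F_{k+1}^Td_k}{\|d_k\|^2}\right\}.$$

Ref. [1] takes $t_k=t_k^0$. We allow **any** sequence with $0\le t_k\le\bar t\,t_k^0$. Since $t_k=\tau_k+t_k^0-1/\gamma_k$ in the Dai-Kou formula, this includes every rule with $0\le\tau_k\le(\bar t-1)t_k^0$. The search direction is

$$d_{k+1}=\begin{cases}-\gamma_kF_{k+1}+\beta_k\left(d_k-\dfrac{F_{k+1}^Td_k}{F_{k+1}^Tw_k}w_k\right),&\text{if }F_{k+1}^Tw_k\ge\xi\|s_k\|\|F_{k+1}\|,\\[2mm] -\gamma_kF_{k+1}+\gamma_k\beta_k(t_k^0)d_k,&\text{otherwise.}\end{cases} \tag{3}$$

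**Algorithm 1 (TTDK)**

1. Choose $x_0\in C$. Set $d_0=-F_0$ and $k=0$.
2. If $F_k=0$, stop.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$-F(x_k+\alpha d_k)^Td_k\ge\zeta\alpha\|d_k\|^2. \tag{4}$$
4. With $P_C$ the projection onto $C$, set
$$x_{k+1}=P_C[x_k-\phi\sigma_kF(z_k)],\qquad \sigma_k=\frac{-F(z_k)^Ts_k}{\|F(z_k)\|^2}.$$
5. If $F_{k+1}\ne0$, compute $d_{k+1}$ from Eq. (3). Increase $k$ by one and return to step 2.

The algorithm displayed in Ref. [1] has $\phi=1$. Its analysis allows $\phi\in(0,2)$, and its experiments use $\phi=1.9$. A run that stops is regarded as constant afterwards.

**Assumption 1.** $F$ is monotone, and the solution set $\bar C$ of Eq. (1) is nonempty.

**Assumption 2.** $F$ is Lipschitz continuous with constant $L\ge1$.

**Assumption 3.** For some $\nu\in(0,1)$, we have $\nu\operatorname{dist}(x,\bar C)\le\|F(x)\|$ on a neighbourhood of $\bar C$.

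The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend on the fixed parameters, and on $G$ when we consider a family $F=\lambda G$. They do not depend on $k$, $\lambda$, $L$, $\nu$ or the sequence $\{t_k\}$.

We use the normalized quantities

$$f_k=\frac{F_k}{\|F_k\|},\qquad e_k=\frac{d_k}{\|d_k\|},\qquad \omega_k=\frac{w_k}{\|s_k\|},$$

$$c_k=-f_k^Te_k,\qquad a_k=e_k^T\omega_k=\frac1{\gamma_k},\qquad p_k=f_{k+1}^Te_k,\qquad q_k=f_{k+1}^T\omega_k.$$

Assumptions 1 and 2 give $r\le a_k\le\|\omega_k\|\le L+r$. The three-term branch of Eq. (3) is selected exactly when $q_k\ge\xi$.

**Proposition 1.** Let Assumptions 1 and 2 hold. If $q_k\ge\xi$, then

$$d_{k+1}=\gamma_k\|F_{k+1}\|(v_{k+1}-f_{k+1}),\qquad v_{k+1}=\rho_k(q_ke_k-p_k\omega_k)\perp f_{k+1}, \tag{5}$$

where

$$\rho_k=\max\left\{1-\frac{t_kp_k}{q_k},\ \frac{\mu a_kp_k}{q_k}\right\}\ge\frac{\mu a_k}{\mu a_k+t_k}. \tag{6}$$

In this case $c_{k+1}=(1+\|v_{k+1}\|^2)^{-1/2}$, and $\rho_k\ge1$ if $p_k\le0$. In both branches,

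$$-F_{k+1}^Td_{k+1}\ge\tfrac34\gamma_k\|F_{k+1}\|^2,\qquad c_{k+1}^{-1}\lesssim L(1+L|p_k|)^2. \tag{7}$$

**Proof.** We omit the index $k$. The definitions give

$$\beta d=\gamma\|F_{k+1}\|\max\{q-tp,\mu ap\}\,e,$$

which proves Eq. (5). The maximum in Eq. (6) is at least the average of its two entries with weights proportional to $\mu a$ and $t$. This gives the stated lower bound.

In the three-term branch, $\rho\le1+(t+\mu a)|p|/q$, $t\lesssim L^2$ and $\xi\le q\lesssim L$. Hence

$$\|v_{k+1}\|\le\rho(q+|p|\|\omega\|)\lesssim L+L^2|p|+L^3p^2,$$

and Eq. (7) follows.

In the other branch, $d_{k+1}=\gamma\|F_{k+1}\|(be-f_{k+1})$ with $b=q/a-\|\omega\|^2p/a^2$. Thus $|b|\lesssim L+L^2|p|$. With $y=\|\omega\||p|/a$, we have $1-bp\ge1-y+y^2\ge3/4$, which is the descent estimate of Refs. [1, 7]. These two bounds give Eq. (7). ∎

## 3. Convergence results

Put $\Delta_k=\sigma_k\|F(z_k)\|$. The first lemma collects standard estimates for projection methods [1, 2].

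**Lemma 1.** Let Assumptions 1 and 2 hold. The positive solutions $\alpha$ of Eq. (4) form an interval with left endpoint zero. Moreover,

$$\|s_k\|\ge\min\left\{\|d_k\|,\frac{\delta c_k\|F_k\|}{L+\zeta}\right\}\gtrsim\frac{c_k\|F_k\|}{L}, \tag{8}$$

$$\frac{\zeta\|s_k\|^2}{\|F(z_k)\|}\le\Delta_k\le\|s_k\|,\qquad \|x_{k+1}-x_k\|\le2\Delta_k, \tag{9}$$

and, for every $\bar x\in\bar C$,

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\phi(2-\phi)\Delta_k^2-2\phi m\sigma_k\|z_k-\bar x\|^2. \tag{10}$$

**Proof.** The left side of Eq. (4) is continuous and nonincreasing in $\alpha$, and positive at zero. This proves the first claim.

If $\alpha_k<1$, rejection of $\alpha_k/\delta$ gives $c_k\|F_k\|-L\|s_k\|/\delta<\zeta\|s_k\|/\delta$. Also $\|d_k\|\gtrsim\|F_k\|/L$ by Eq. (7). This proves Eq. (8).

Eq. (9) follows from Eq. (4), the Cauchy-Schwarz inequality and nonexpansiveness of $P_C$. For Eq. (10), expand $\|x_k-\phi\sigma_kF(z_k)-\bar x\|^2$, use $\sigma_kF(z_k)^T(x_k-z_k)=\Delta_k^2$, and apply Eq. (2) to $z_k$ and $\bar x$. ∎

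The next lemma shows that a nearly orthogonal direction barely changes the residual.

**Lemma 2.** Let Assumptions 1 and 2 hold. Suppose that $F$ is $m$-strongly monotone on the segment from $x_k$ to $x_k+(c_k\|F_k\|/m)e_k$, and that $c_k\le m/(2L)$. Then

$$\|F(z_k)\|\ge\tfrac12\|F_k\|,\qquad \|F_{k+1}-F_k\|\le\frac{4L}{m}c_k^2\|F_k\|.$$

**Proof.** At the far end of the segment, $-F^Te_k\le0$. Hence $\|s_k\|\le c_k\|F_k\|/m$, which gives the first inequality. Monotonicity gives $-F(z_k)^Ts_k\le c_k\|F_k\|\|s_k\|$, so $\Delta_k\le2c_k\|s_k\|$. Now apply Eq. (9). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. There is $b>0$, depending only on the fixed parameters, with the following properties.

(i) Under Assumption 3, for all large $k$,
$$\operatorname{dist}(x_{k+2},\bar C)^2\le\left(1-\frac{b\nu^2}{L^8}\right)\operatorname{dist}(x_k,\bar C)^2.$$

(ii) If $F$ is $m$-strongly monotone with solution $\bar x$, then for all $k$,
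$$\|x_{k+2}-\bar x\|^2\le\left(1-\frac{bm}{L^4}\right)\|x_k-\bar x\|^2.$$

**Proof.** We first show that some $j\in\{k,k+1\}$ satisfies

$$\|s_j\|\gtrsim\|F_j\|/L^2. \tag{11}$$

We may suppose that $\|s_k\|<\|F_k\|/(4L^2)$. Then Eq. (8) gives $c_k\lesssim1/L$, and Eq. (9) gives $\|F_{k+1}-F_k\|\le\|F_k\|/(2L)$. Therefore $|p_k|\lesssim1/L$. By Eq. (7), $c_{k+1}\gtrsim1/L$, and Eq. (8) proves Eq. (11) with $j=k+1$.

For this $j$, Eq. (9) and $\|F(z_j)\|\le\|F_j\|+L\|s_j\|$ yield

$$\Delta_j\gtrsim\|F_j\|/L^4,\qquad \sigma_j\gtrsim L^{-4}. \tag{12}$$

By Eq. (10), the iterates are bounded and $\sum\Delta_k^2<\infty$. Thus some cluster point is a solution, and Eq. (10) implies that the whole sequence converges to it. The error bound therefore applies for large $k$. Part (i) follows from Eq. (10) and Eq. (12), with $\bar x$ the solution nearest to $x_j$.

For (ii), if $\|z_j-\bar x\|\ge\|x_j-\bar x\|/2$, use the last term of Eq. (10) together with Eq. (12). Otherwise $\|s_j\|\ge\|x_j-\bar x\|/2$ and $\|F(z_j)\|\le L\|x_j-\bar x\|/2$. Then $\Delta_j\gtrsim\|x_j-\bar x\|/L$, which suffices because $m/L^4\le L^{-2}$. ∎

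In particular, for a fixed strongly monotone Lipschitz mapping $G$ and $\lambda\ge1$, the method halves the error for $F=\lambda G$ within $O(\lambda^3)$ iterations.

## 4. Lower bounds

For a compact interval $I\subset(0,\infty)$ with nonempty interior, let

$$S(I)=\bigcup_{j\ge0}\delta^{-j}I.$$

This set of scales has positive logarithmic density.

We begin in the plane, identified with $\mathbb C$. If $F(x)=(m+ib)x$, then $\omega_k=(m+r+ib)e_k$, and so $q_ke_k-p_k\omega_k=-ibf_{k+1}$. Eq. (5) becomes

$$d_{k+1}=-\frac{1+i\rho_kb}{m+r}F_{k+1}. \tag{13}$$

The matrices of these mappings have condition number one.

**Theorem 2.** Let $C=\mathbb R^2$ and $x_0\ne0$.

(i) Let $\phi=1$ and $F(x)=i\lambda x$. Let $\alpha_0$ be the largest of $1,\delta,\delta^2,\dots$ that does not exceed $1/\zeta$. If $\lambda\ge\max\{1/\alpha_0,\ r+\sqrt2\,\xi\}$, then
$$\|x_{k+1}\|^2\ge\frac{\|x_k\|^2}{1+\lambda^{-2}},\qquad\forall k\ge1.$$

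(ii) Let $1<\phi<2$ and $I\subset(\max\{\delta,1/\phi\},1)$. Fix a sufficiently small $\kappa>0$, and let $F(x)=\lambda(1+i\kappa)x$. For all large $\lambda\in S(I)$,
$$\|x_{k+1}\|\ge(1-O(\lambda^{-2}))\|x_k\|,\qquad\forall k\ge1.$$

(iii) In (ii), there are arbitrarily small $\kappa$ for which, along a sequence $\lambda\to\infty$,
$$\|x_{k+1}\|\ge(1-O(\lambda^{-3}))\|x_k\|,\qquad\forall k\ge2.$$

In each case, every direction after $d_0$ comes from the three-term branch.

**Proof.** (i) Suppose that $s_k=-g(1+i\tan\theta)F_k$ with $g>0$ and $0\le\theta<\pi/2$. This holds at $k=0$ with $g=\alpha_0$ and $\theta=0$. Then

$$z_k=(1+\lambda g\tan\theta-i\lambda g)x_k.$$

The separating hyperplane is the line $\mathbb Rz_k$, so

$$x_{k+1}=\cos\psi\,\exp(-i\psi)\,x_k,\qquad \tan\psi=\frac{\lambda g}{1+\lambda g\tan\theta}.$$

Since $\tan\theta\tan\psi<1$, we have $\theta+\psi<\pi/2$. Moreover,

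$$p_k=-\cos(\theta+\psi)<0,\qquad q_k=\lambda\sin(\theta+\psi)-r\cos(\theta+\psi).$$

If $\theta+\psi\ge\pi/4$, then $q_k\ge(\lambda-r)/\sqrt2\ge\xi$ and $\rho_k\ge1$. By Eq. (13), the next step then has $\tan\theta\ge\lambda\ge1$. At $k=0$ we have $\tan\psi=\alpha_0\lambda\ge1$, which starts the induction. Consequently $\tan\psi<1/\lambda$ for all $k\ge1$, as required.

(ii) Write $\lambda=\delta^{-j}U$ with $U\in I$, and put $\ell=1+i\kappa$. At $k=0$, Eq. (4) reads $\alpha(\lambda+\zeta)\le1$. Thus $\alpha_0\lambda=U$ for large $\lambda$, and

$$\frac{F_1}{F_0}=1-\frac{\phi U(1-U)\ell(1-U\ell)}{|1-U\ell|^2}.$$

As $\kappa\to0$, this tends to $1-\phi U<0$ uniformly on $I$. For small fixed $\kappa$, the vector $f_1$ is therefore close to $e_0$, and $q_0\ge\lambda/2\ge\xi$.

Now let $d_k$ come from the three-term branch. Here $t_{k-1}\lesssim a_{k-1}$, so Eq. (6) gives $\rho_{k-1}\gtrsim1$. By Eq. (13), $c_k=O(1/\lambda)$ and $e_k=-if_k+O(1/\lambda)$. Lemma 2 gives $\|F_{k+1}-F_k\|\lesssim\lambda^{-2}\|F_k\|$, which implies the asserted bound. It also gives

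$$p_k=O(1/\lambda),\qquad q_k=\kappa\lambda+O(1)\ge\xi,\qquad \rho_k=1+O(1/\lambda). \tag{14}$$

Hence the three-term branch is selected again.

(iii) By Eq. (13) and Eq. (14), for $k\ge2$,

$$-F(x_k+\alpha d_k)^Td_k=\frac{\|F_k\|^2}{\lambda+r}\left[1-\alpha\kappa^2\lambda^2(1+O(1/\lambda))\right].$$

Subtracting $\zeta\alpha\|d_k\|^2$ changes only the $O(1/\lambda)$ term.

Take $\kappa=\delta^j/U$, with $U$ in the interior of $I$ and $j$ large. Fix $M$ larger than the constants in these error terms. For each large integer $l$, choose $\lambda\sim\delta^{-l}/\kappa$ such that

$$\delta^{2l}\kappa^2\lambda^2=1-M/\lambda.$$

Since $\lambda\delta^{l+j}\to U$, these scales eventually belong to $S(I)$. For $k\ge2$, the line search accepts $\delta^{2l}$ and rejects $\delta^{2l-1}$. It follows that $-F(z_k)^Ts_k\lesssim\lambda^{-4}\|F_k\|^2$. By Lemma 2,

$$\Delta_k\lesssim\lambda^{-4}\|F_k\|\lesssim\lambda^{-3}\|x_k\|,$$

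and Eq. (9) completes the proof. ∎

With the values $r=1$, $\xi=0.26$ and $\zeta=0.01$ of Ref. [1], part (i) applies to every $\lambda\ge1.37$. At $\lambda=1000$, each decimal digit gained after the first step costs more than $4.6\times10^6$ iterations. On the same problem, the direction $d_k=-F_k$ gains three digits per iteration.

We next show that the delay occurs on every problem in a large class, including gradients of arbitrarily well-conditioned convex functions.

**Theorem 3.** Let $1<\phi<2$ and $n\ge2$. Let $G$ be monotone and Lipschitz continuous, with a zero $\bar x$ in the interior of $C$. Suppose that $G$ is $C^1$ near $\bar x$, and that $H=G'(\bar x)$ is symmetric positive definite with a simple largest eigenvalue.

Then there are a nonempty open set $\mathcal U\subset C\setminus\{\bar x\}$, an interval $I$ and a constant $b>0$ such that, for all large $\lambda\in S(I)$ and all $x_0\in\mathcal U$, Algorithm 1 applied to $F=\lambda G$ satisfies

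$$\|x_k-\bar x\|\ge b\|x_0-\bar x\|,\qquad 0\le k\le b\lambda^2.$$

**Proof.** After translating and rescaling, we may assume that $\bar x=0$ and that the extreme eigenvalues of $H$ are $1$ and $h>1$. Fix $U\in(\max\{\delta,1/\phi,1/h\},1)$.

*Step 1: The first iteration for the linear model.* Use coordinates in the plane spanned by unit eigenvectors for $1$ and $h$. Consider $G(x)=Hx$ with $G(x_0)=(1,\eta)$, where $\eta>0$ is small. For large $\lambda=\delta^{-j}U$, the step $U/\lambda$ is accepted and $U/(\delta\lambda)$ is rejected. Hence

$$G(z_0)=(1-U,\ \eta(1-Uh)),\qquad \lambda\sigma_0=\frac U{1-U}+O(\eta^2),$$

$$G(x_1)=\left(1-\phi U+O(\eta^2),\ \ \eta\left[1+\frac{\phi Uh(Uh-1)}{1-U}\right]+O(\eta^3)\right).$$

Let $f_*=(f',f'')$ be the unit vector along $G(x_1)$, so that $f'<0<f''$. Put $u_*=(f'',-f')$ and $e_*=-(1,\eta)/\sqrt{1+\eta^2}$. For small $\eta$ we have $f_*^THe_*>0$, and direct calculation gives

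$$(f_*^THe_*)e_*-(f_*^Te_*)He_*=\frac{\eta(h-1)}{1+\eta^2}u_*, \tag{15}$$

$$Hu_*=a_*u_*+gf_*,\qquad g=(h-1)|f'|f''>0,\qquad a_*=(f'')^2+h(f')^2.$$

As $\eta\to0$, we have $a_*\to h$. Fix $\eta$ so small that $a_*$ exceeds every eigenvalue of $H$ other than $h$. Then, for some $\Gamma>0$,

$$u^THu\le a_*-\Gamma\left(1-(u^Tu_*)^2\right)\qquad\text{for all unit vectors }u\perp f_*. \tag{16}$$

Also fix $\theta\in(0,1/2)$ such that $f_*^THu\ge g/2$ whenever $\|u\|=1$ and $u^Tu_*\ge1-\theta$.

*Step 2: The starting set.* Let $\varepsilon>0$ be small. The implied constants below do not depend on it. Choose a ball in $C$, centred at zero, on which $\|G'-H\|\le\varepsilon$. There $F$ is $(\lambda/2)$-strongly monotone. Since $\|x_k\|\le\|x_0\|$, the iterates and the segments in Lemma 2 lie in this ball whenever $x_0$ is small enough.

Take for $\mathcal U$ a sufficiently small neighbourhood of a sufficiently small positive multiple of $H^{-1}(1,\eta)$. Take for $I$ a sufficiently short interval around $U$. For large $\lambda\in S(I)$, the strict line search inequalities of Step 1 persist, and the first projection onto $C$ is inactive.

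Write $u_k=v_k/\|v_k\|$. Continuity, Eq. (6) and Eq. (15) give

$$q_0\gtrsim\lambda,\quad \|v_1\|\gtrsim\lambda,\quad \|G(x_1)\|\gtrsim\|x_0\|,\quad \|f_1-f_*\|\le\varepsilon,\quad \|u_1-u_*\|\le\varepsilon.$$

*Step 3: Persistence.* Choose $b_1\in(0,g/8]$ with $\|v_1\|\ge b_1\lambda$. We claim that, for small $b$ and $1\le k\le b\lambda^2$, the direction $d_k$ comes from the three-term branch and

$$\|v_k\|\ge b_1\lambda,\qquad u_k^Tu_*\ge1-\theta,\qquad \|F_k-F_1\|\le\varepsilon\|F_1\|. \tag{17}$$

Assume this up to index $k$. Then $c_j\lesssim1/\lambda$ for $1\le j\le k$. Summing the bounds of Lemma 2 gives $\|F_{k+1}-F_1\|\lesssim b\|F_1\|$. This proves the last condition at $k+1$ if $b$ is small relative to $\varepsilon$.

Take $\lambda$ so large that $c_k\le\varepsilon$ and $1/\lambda\le\varepsilon$. Put $g_k=f_*^THu_k\ge g/2$. Using Lemma 2 again, we obtain

$$e_k=u_k-c_kf_k+O(c_k^2),\qquad p_k=-c_k+O(c_k^2),$$

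$$\omega_k=\lambda(Hu_k+O(\varepsilon)),\qquad q_k=\lambda(g_k+O(\varepsilon))\ge\lambda g/4.$$

Thus the three-term branch is selected, $\rho_k\ge1$, and

$$\frac{v_{k+1}}{\rho_kq_k}=u_k+\frac{c_k}{g_k}\left(Hu_k-g_kf_*+O(\varepsilon)\right).$$

In particular, $\|v_{k+1}\|\ge\lambda g/8$.

Put $X_k=u_k^Tu_*$. Since $u_k\perp f_k$, we have $u_k^Tf_*=O(\varepsilon)$. Normalizing the last display and applying Eq. (16) gives

$$X_{k+1}=X_k+\frac{c_k}{g_k}\left[(a_*-u_k^THu_k)X_k+O(\varepsilon)\right]\ge X_k+\frac{c_k}{g_k}\left[\Gamma X_k(1-X_k^2)-O(\varepsilon)\right].$$

If $X_k\le1-\theta/2$, the last bracket is positive for small $\varepsilon$. Otherwise $X_{k+1}\ge X_k-O(c_k)\ge1-\theta$. This proves Eq. (17).

Finally, $\|x_k\|\gtrsim\|G(x_k)\|\ge(1-\varepsilon)\|G(x_1)\|\gtrsim\|x_0\|$ throughout this range. Reducing $b$ completes the proof. ∎

The last lower bound shows that Theorem 1(i) is optimal.

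**Theorem 4.** Fix any parameter values allowed in Section 2. For every sufficiently large $L$ and every $\nu\in(0,1)$, there are a linear monotone mapping $F$ on $\mathbb R^3$, a polyhedral cone $C$ and a point $x_0\in C$ such that

$$\nu\|x\|\le\|F(x)\|\le L\|x\|,\qquad\forall x\in\mathbb R^3,$$

and the following holds for every admissible sequence $\{t_k\}$. Algorithm 1 does not stop, and for all large $k$,

$$\|x_{k+1}\|\ge\left(1-O(\nu^2/L^8)\right)\|x_k\|.$$

**Proof.** Write $[x]_j$ for the $j$th coordinate of $x$. Let $h=2\nu$, let $\Lambda$ be large, and set

$$F(x)=Ax,\qquad A=\begin{pmatrix}0&-h&-h\\ h&\Lambda&0\\ h&0&0\end{pmatrix}.$$

Then $x^TAx=\Lambda[x]_2^2$ and $\|A\|\le\Lambda+3$. The solution of $Ax=y$ is

$$x=h^{-1}([y]_3,0,-[y]_1)+\Lambda^{-1}([y]_2-[y]_3)(0,1,-1).$$

Hence $\|A^{-1}\|\le1/h+2/\Lambda\le1/\nu$.

Put $B=5+r+2\xi$, $\varepsilon=1/(2B)$ and $\chi=4h/\Lambda^2$. Let $C$ be the cone generated by the orthogonal vectors

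$$\hat x=(1,-\chi,0),\qquad \hat y=(-\varepsilon\chi,-\varepsilon,1).$$

Projection onto $C$ keeps the positive parts of the components along $\hat x$ and $\hat y$. Take

$$x_0=\hat x+\ell\hat y,\qquad \ell=\frac h{\varepsilon\Lambda}\left(1+\frac{B-4}\Lambda\right).$$

Let $f$ be the unit vector along $A\hat x=h(\chi,1-4/\Lambda,1)$. Let $u$ be the unit vector along $(0,[f]_3,-[f]_2)$. Complete these to an orthonormal basis $(u',u,f)$ with $u'=(1,0,0)+O(\Lambda^{-2})$. In this basis, $A$ has the form

$$\begin{pmatrix}O(1/\Lambda)&O(1/\Lambda)&O(1)\\ O(1/\Lambda)&\Lambda/2+O(1)&\Lambda/2+O(1)\\ O(1)&\Lambda/2+O(1)&\Lambda/2+O(1)\end{pmatrix}. \tag{18}$$

*Step 1: The first iteration.* The choice of $x_0$ gives

$$F_0=h\left(O(1/\Lambda),\ -B/\Lambda+O(\Lambda^{-3}),\ 1+O(\Lambda^{-3})\right).$$

Therefore $e_0=(0,0,-1)+O(1/\Lambda)$, $Ae_0=(h,B,0)+O(1/\Lambda)$ and $e_0^TAe_0=O(1/\Lambda)$. It follows that $\alpha_0\gtrsim1$ and

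$$\frac{F(z_0)}h=(\alpha_0h,\alpha_0B,1)+O(1/\Lambda),\qquad \sigma_0=\frac{\alpha_0}{1+\alpha_0^2(h^2+B^2)}+O(1/\Lambda).$$

Thus $\phi\sigma_0F(z_0)^T\hat y\gtrsim h$, which exceeds $\ell\|\hat y\|^2$ for large $\Lambda$. Also

$$\phi\sigma_0F(z_0)^T\hat x\le2h^2/B^2+O(1/\Lambda)<1.$$

Hence $x_1$ is a positive multiple of $\hat x$, and $f_1=f$.

Up to errors $O(1/\Lambda)$, we have $p_0=-1/\sqrt2$ and $q_0=(B-r)/\sqrt2$. The three-term branch is therefore selected, with $1\le\rho_0\lesssim1$ and

$$v_1=\rho_0\left(\frac h{\sqrt2}u'+Bu\right)+O(1/\Lambda).$$

*Step 2: An invariant region.* We claim that, for all $k\ge1$, the point $x_k$ is a positive multiple of $\hat x$, the direction $d_k$ comes from the three-term branch, and

$$v_k=X_ku'+Y_ku,\qquad 2\le Y_k\le K\Lambda,\qquad |X_k|\le Y_k, \tag{19}$$

for a constant $K$. Step 1 proves this for $k=1$. Assume it at index $k$, and put $D=v_k-f$ and $N=\|D\|\asymp Y_k$. Then

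$$e_k=D/N,\qquad [D]_2=(Y_k-1)/\sqrt2+O(Y_k/\Lambda)\ge Y_k/3.$$

Eq. (4) implies $\Lambda[s_k]_2^2\le\|F_k\|\|s_k\|/N$. Hence $0\le\Lambda[s_k]_2\le\frac32\|F_k\|$ and $\|s_k\|\lesssim\|F_k\|/\Lambda$. Consequently,

$$\frac{F(z_k)}{\|F_k\|}=\frac{(0,1,1)}{\sqrt2}+(0,y,0)+O(1/\Lambda),\qquad 0\le y\le\tfrac32.$$

Since $\varepsilon<1/10$, we obtain

$$F(z_k)^T\hat y>0,\qquad \|F(z_k)\|\ge\tfrac12\|F_k\|. \tag{20}$$

The displacement is at most $2\|s_k\|\lesssim\|x_k\|/\Lambda$. So $x_{k+1}$ is again a positive multiple of $\hat x$, and $f_{k+1}=f$.

By Eq. (18),

$$g:=f^TAD=\tfrac12\Lambda(Y_k-1)+O(Y_k)\asymp\Lambda Y_k.$$

Thus $p_k=-1/N$ and $q_k=(g-r)/N\asymp\Lambda$, so the three-term branch is selected. Since $a_k=\Lambda[e_k]_2^2+r\asymp\Lambda$, we have $t_k\lesssim\Lambda$ and $1\le\rho_k\le1+O(1/Y_k)$.

Eq. (5) now reads $v_{k+1}=\rho_kN^{-2}(gD+AD)$. By Eq. (18),

$$X_{k+1}=\frac{\rho_k}{N^2}\left(gX_k+O(1)\right),\qquad Y_{k+1}=\frac{\rho_k}{N^2}(g+\Lambda_k)Y_k, \tag{21}$$

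where $\Lambda_k=u^TAD/Y_k\in[\Lambda/5,\Lambda]$. Hence $Y_{k+1}\asymp\Lambda$, with constants independent of $K$. This determines $K$. Furthermore,

$$\frac{X_{k+1}}{Y_{k+1}}=(1-\theta_k)\frac{X_k}{Y_k}+\theta_kO(1/\Lambda),\qquad \theta_k=\frac{\Lambda_k}{g+\Lambda_k}\gtrsim\frac1\Lambda.$$

This proves Eq. (19) at index $k+1$. It also shows that $X_k/Y_k=O(1/\Lambda)$ for all large $k$.

*Step 3: The choice of $\Lambda$.* For large $k$ we now have $X_k=O(1)$ and $Y_k\asymp\Lambda$. Eq. (21) improves the latter to $Y_k=\Lambda/2+O(1)$. Thus, for all large $k$,

$$\gamma_{k-1}=\frac2\Lambda(1+O(1/\Lambda)),\qquad \frac{d_k}{\|F_k\|}=\frac{(0,1,-1)}{\sqrt2}+O(1/\Lambda),$$

$$-F(x_k+\alpha d_k)^Td_k=\gamma_{k-1}\|F_k\|^2\left[1-\frac{\alpha\Lambda^2}4(1+O(1/\Lambda))\right].$$

Subtracting $\zeta\alpha\|d_k\|^2$ again changes only the error term. Fix $M$ larger than the constants in these error terms. For a large integer $j$, choose $\Lambda\sim2\delta^{-j/2}$ with

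$$\delta^j\Lambda^2/4=1-M/\Lambda.$$

Consecutive values of $\Lambda$ have bounded ratios, so we can arrange that $\Lambda+3\le L\lesssim\Lambda$.

For all large $k$, the line search gives $\alpha_k=\delta^j$. Write $x_k=R\hat x$, so that $\|F_k\|=\sqrt2\,hR(1+O(1/\Lambda))$. Then

$$-F(z_k)^Ts_k\lesssim h^2R^2\Lambda^{-4},\qquad [s_k]_2=\chi R(1+O(1/\Lambda)).$$

Since $[x_k]_2=-\chi R$, the leading terms of $[z_k]_2$ cancel. Therefore

$$F(z_k)^Tz_k=\Lambda[z_k]_2^2\lesssim h^2R^2\Lambda^{-5}.$$

It follows that $F(z_k)^Tx_k\lesssim h^2R^2\Lambda^{-4}$. By Eq. (20), we also have $\sigma_k\lesssim\Lambda^{-4}$. Finally,

$$x_{k+1}=\left(1-\frac{\phi\sigma_kF(z_k)^Tx_k}{\|x_k\|^2}\right)x_k=\left(1-O(h^2\Lambda^{-8})\right)x_k.\qquad∎$$

Theorems 1 and 4 show that, for large $L$, the worst-case asymptotic cost of one digit of accuracy is $\Theta(L^8/\nu^2)$ iterations. For comparison, the direction $d_k=-F_k$ has $c_k=1$. Lemma 1 then gives $\Delta_k\gtrsim\|F_k\|/L^2$, and hence a cost of $O(L^4/\nu^2)$. The TTDK direction therefore increases the worst-case cost by a factor of order at least $L^4$.

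## 5. Application and a rescaled method

Consider the quadratic image de-blurring model

$$\min_{x\in\mathbb R^n}\ \frac\lambda2\left(\|\mathcal Ax-y\|^2+\eta\|x\|^2\right),\qquad\eta>0.$$

Let $\mathcal A$ be a periodic convolution on a pixel grid of size at least $3\times3$. Assume that its weights are nonnegative, sum to one, and are positive on the central $3\times3$ block. The factor $\lambda$, which may represent an inverse noise variance, does not affect the restored image.

The optimality condition is $\lambda G(x)=0$, with $G'=\mathcal A^T\mathcal A+\eta I$. By the equality case of the triangle inequality, the Fourier symbol of $\mathcal A$ has modulus one only at frequency zero. The largest eigenvalue of $G'$ is thus simple. For $1<\phi<2$, Theorem 3 applies to every such blur and every observed image, with the scales and starting sets supplied by that theorem. This conclusion concerns the quadratic model and makes no claim about the $\ell_1$ model used in Ref. [1].

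The dependence on large scales can be removed without additional evaluations of $F$. Consider the following changes to Algorithm 1, the first of which follows Ref. [11].

1. Replace $\beta_k$ by $\gamma_k\beta_k$ in the three-term branch.
2. Select that branch when $F_{k+1}^Tw_k\ge\xi\|w_k\|\|F_{k+1}\|$.
3. For $k\ge1$, replace $\zeta$ by $\zeta/\gamma_{k-1}$ in Eq. (4).

**Proposition 2.** Let $G$ be strongly monotone and Lipschitz continuous, with a zero $\bar x\in C$. There is $b>0$ such that, for every $\lambda\ge1$, the modified method applied to $\lambda G$ satisfies

$$\|x_{k+1}-\bar x\|^2\le(1-b)\|x_k-\bar x\|^2,\qquad\forall k\ge1.$$

**Proof.** Here $a_k\asymp\|\omega_k\|\asymp\lambda$ and $t_k\lesssim\lambda$. In the three-term branch, $q_k\asymp\lambda$, so $\rho_k\lesssim1$. The vector $v_{k+1}$ in Eq. (5) is replaced by $\gamma_kv_{k+1}=O(1)$. In the other branch, the coefficient $q_k/a_k-\|\omega_k\|^2p_k/a_k^2$ is also $O(1)$.

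Thus $c_k\gtrsim1$ and $\|d_k\|\asymp\|F_k\|/\lambda$ for $k\ge1$. The proof of Lemma 1 applies with a line search constant of order $\lambda$. It gives $\|s_k\|\asymp\|F_k\|/\lambda$, so $\|F(z_k)\|\lesssim\|F_k\|$ and

$$\Delta_k\gtrsim\|F_k\|/\lambda\gtrsim\|x_k-\bar x\|.$$

The result follows from Eq. (10). ∎

## 6. Conclusion

For fixed parameters and large $L$, the decrease in the linear convergence theorem for TTDK can be improved from order $\nu^4/L^{46}$ to order $\nu^2/L^8$, measured over two iterations, and no further. With over-relaxation, the worst dependence on the scale of a fixed strongly monotone Lipschitz mapping is cubic. A quadratic delay occurs from an open set of starting points on every problem covered by Theorem 3. No choice of the Dai-Kou parameter in the stated range avoids these bounds, whereas consistent scaling removes the slowdown on strongly monotone problems.

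Our example for the exponent $8$ uses the constraint set. We do not know whether the same exponent is attained when $C=\mathbb R^n$.

## Data Availability

This work is theoretical and uses no data.
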